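# The Optimal Overshoot Exponent for Event-Triggered Gate Control of Long Linearized Saint-Venant Canals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far recent periodic event-triggered and self-triggered designs for $2\times2$ hyperbolic PDEs can be improved on their motivating example. The plant is the Saint-Venant model, linearized about a uniform subcritical flow and actuated by a downstream gate. We fix a minimal dwell-time $h>0$ and a decay rate $\omega$ in an explicit interval between the open-loop rate and the backstepping rate. As the normalized canal length $L$ grows, the smallest constant in $\|w(t)\|\le Me^{-\omega t}\|w(0)\|$, over all feedback laws and all triggering rules, is $M=\exp(\Gamma(\omega,h)L+O(\ln L))$ with an explicit $\Gamma$. Periodically sampled state feedback attains this value, so triggering gains at most a polynomial factor. It is also attained with a number of gate movements that is minimal up to two. For rates below an explicit threshold and noise-free measurements, an upstream sensor attains the full-state exponent, whereas a sensor at the gate is exponentially worse. The lower bound follows from a Schwarz–Pick inequality for exponential sums with separated exponents.

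## 1 Introduction

Hyperbolic balance laws describe open channels, pipelines and road traffic. In a canal, the actuator is a gate that should move rarely, and the reach it regulates may be very long. A decay rate alone then says little, because the constant in front of the exponential depends on the length. An estimate $\|w(t)\|\le Me^{-\omega t}\|w(0)\|$ promises no decrease before time $(\ln M)/\omega$.

### 1.1 Boundary control of hyperbolic PDEs and its cost

Stabilizing feedback laws for the Saint-Venant equations have been derived from Lyapunov functions [2, 3]. Backstepping covers general $2\times2$ linear systems [4].

Sharp constants are known mainly in other settings. Coron and Guerrero [5] asked when the null-control cost of a transport equation stays bounded under vanishing viscosity, and Koike and Laheurte [6] found the exact times using model spaces. Their problem is the closest analytic relative of ours, but it has no hold constraint. Optimal prefactors for finite-dimensional systems are studied in [7], and quantitative modal feedback for parabolic equations in [8].

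### 1.2 Event-based control of linear hyperbolic systems

Sampled-data backstepping is analyzed in [9]. Espitia [10] gave an observer-based event-triggered design with collocated sensing. Somathilake, Rathnayake and Diagne [1] moved the sensor to the opposite boundary, developed periodic event-triggered control (PETC) and self-triggered control (STC), and applied both to a gated canal. Later work strengthens convergence to exponential stability [11] and lengthens the inter-event times with a performance barrier [12].

These results give sufficient conditions for particular controllers. Qualitative conditions for sampled-data stabilizability appear in [13], and [14] exhibits a closed loop for which no trigger combines a uniform dwell-time with bounded trajectories. We know of no sharp bound on the transient constant of a hyperbolic PDE that holds for all feedback laws and all triggers with a given dwell-time.

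### 1.3 Contributions

We consider the canal of [1] as its normalized length $L$ tends to infinity. The dwell-time $h$ and the rate $\omega\in(\sigma,\omega_0)$ are fixed. Here $\sigma$ bounds the limiting open-loop rate, and $\omega_0$ is the limit of the rates certified in [1].

- Every controller with dwell-time $h$ has $M\ge L^{-C}e^{\Gamma(\omega,h)L}$ (Theorem 1). One fixed disturbance at the inlet forces this bound. The case $h=0$ covers arbitrary inputs, including those of [1, 10–12].
- For $h>0$, periodic state feedback gives $M\le L^Ce^{\Gamma(\omega,h)L}$. So does a schedule whose number of events is minimal up to two (Theorem 2).
- For $\omega$ up to an explicit $\omega_1$, the noise-free upstream measurement of [1] attains the same exponent. The collocated measurement of [10] does not, at any rate in $(\sigma,\omega_0)$ (Theorem 3).
- The sampling period certified in [1] is $O(L^{-4})$. A period $h$ independent of $L$ raises the optimal exponent by only $O(h^2)$ (Section 5).

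Moment problems and Blaschke products are classical tools for control costs; see [15, 6]. The obstacle here is that event times depend on the state and need not lie on a grid. Proposition 1 removes this obstacle, using a monotonicity property of generalized Vandermonde determinants found in Khare and Tao [16].

***Organization of the paper:*** Section 2 reduces the question to a moment problem. Sections 3 and 4 prove the lower and upper bounds. Section 5 compares them with [1], and Section 6 concludes.

***Notation:*** We write $\|\cdot\|$ for the spatial $L^2$ norm, $\|\mathfrak m\|$ for the total variation of a measure, and $y_+=\max\{y,0\}$. Constants $C>0$ may change from line to line. They depend only on $F,r,\omega,h$, and $L$ is always sufficiently large in terms of these parameters.

## 2 Preliminaries and problem formulation

After the scaling in Appendix A, the linearized canal of [1] is
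$$(1-F)\partial_tu+\partial_xu=-(\omega_0-b)u+(\omega_0+b)v,\tag{1}$$
$$(1+F)\partial_tv-\partial_xv=(\omega_0-b)u-(\omega_0+b)v,\tag{2}$$
on $0<x<L$, with boundary conditions
$$u(0,t)=v(0,t),\qquad v(L,t)=ru(L,t)+U(t).\tag{3}$$
Here $F$ is the Froude number, $b=3F/2$ and $\omega_0=1+F^2/2$. The norm of $w=(u,v)^T$ is equivalent, uniformly in $L$, to that of the depth and velocity deviations.

**Assumption 1.** We have $0<F<1$ and $|r|<1$.

This assumption holds for every subcritical canal in [1] and is in force throughout. Set
$$c=\sqrt{\omega_0^2-b^2},\qquad \sigma=\omega_0-c,\qquad \theta=\frac{1+r}{1-r},\qquad \Lambda=\operatorname{diag}(1-F,1+F).$$
Then $0<\sigma<b<\omega_0<3/2$ and $c<1$.

For $w^0\in L^2$ and $U\in L^2_{\rm loc}$, there is a unique solution in $C([0,\infty);L^2)$, with boundary traces in $L^2_{\rm loc}$. Multiplying (1), (2) by $u,v$ gives
$$\|w(t)\|^2\le C\Big(\|w(t')\|^2+\int_{t'}^tU^2\Big),\qquad 0\le t-t'\le1.\tag{4}$$
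We call a solution *free* if $U=0$. Multiplying by $\operatorname{sgn}u,\operatorname{sgn}v$ shows that $\int((1-F)|u|+(1+F)|v|)\,dx$ does not increase along free solutions. These therefore satisfy
$$\|w(t)\|_{L^1}\le C\sqrt L\,\|w^0\|.\tag{5}$$

**Definition 1.** An input has *dwell-time* $h>0$ if $U=\sum_ld_l\mathbf 1_{[t_l,\infty)}$ for a finite or infinite sequence of events with $t_1\ge0$ and $t_{l+1}-t_l\ge h$. Every $U\in L^2_{\rm loc}$ has dwell-time $0$.

A *controller* is any causal rule that generates $U$ and gives unique closed-loop solutions. Its *overshoot* at rate $\omega$ is
$$M=\sup_{w^0\ne0}\ \sup_{t\ge0}\ e^{\omega t}\|w(t)\|/\|w^0\|.$$

Fix $\omega\in(\sigma,\omega_0)$. Put $a(k)=\omega_0-\sqrt{c^2-k^2}$ and define $k_\omega\in(0,c)$ by $a(k_\omega)=\omega$. Let
$$g_h(\nu,\nu')=\ln\frac{\sinh(h(\nu+\nu')/2)}{\sinh(h|\nu-\nu'|/2)},\qquad g_0(\nu,\nu')=\ln\frac{\nu+\nu'}{|\nu-\nu'|}.$$

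**Definition 2.** The *overshoot exponent* is $\Gamma=\Gamma(\omega,h)=\max_{0\le k\le k_\omega}\Phi(k)$, where
$$\Phi(k)=b-Fa(k)+\frac1\pi\int_0^{k_\omega}g_h\big(\omega-a(k),\,\omega-a(k')\big)\,dk'.\tag{6}$$

Since $\Phi(k_\omega)=b-F\omega<b-F\sigma\le\Phi(0)$, the maximum is not attained at $k_\omega$, and $\Gamma\ge b-F\sigma>0$.

### 2.1 The slow modes

The function $e^{st}W(x)$ solves (1), (2) exactly when $W'=(\kappa I+A)W$, where
$$\kappa=Fs+b,\qquad A=\begin{pmatrix}-(s+\omega_0)&\omega_0+b\\-(\omega_0-b)&s+\omega_0\end{pmatrix}.$$
We have $A^2=R^2I$ with $R=R(s)=\sqrt{(s+\omega_0)^2-c^2}$, chosen so that $\operatorname{Re}R\ge0$. Hence $e^{xA}=\cosh(Rx)I+A\sinh(Rx)/R$. Since $|A|\le C(1+|R|)$,
$$|e^{xA}|\le CL\,e^{|x|\operatorname{Re}R},\qquad |x|\le L.\tag{7}$$

Let $\varphi(x)=e^{xA}(1,1)^T$ and $\chi(x)=e^{(x-L)A}(1,r)^T$. Then
$$\varphi_{1,2}(x)=\cosh Rx+(b\mp s)\frac{\sinh Rx}R.$$
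The Wronskian $\chi_1\varphi_2-\chi_2\varphi_1$ is constant and equals $(1-r)D(s)$, where
$$D=\cosh RL+(\theta s+b)S,\qquad S=\frac{\sinh RL}{R}.$$

Let $\sigma_0>0$ be the largest $y\in[0,\sigma]$ with $\theta y\le b+R(-y)$. In the rest of this section, $n$ is any integer such that $K=n\pi/L$ satisfies $|K-k_\omega|\le2\pi/L$. We put $\omega'=a(K)$, so that $\omega'=\omega+O(1/L)$.

**Lemma 1.** *The function $D$ has exactly $n$ zeros in $\operatorname{Re}s\ge-\omega'$. They are real and simple. Writing them as $-a_0>\dots>-a_{n-1}$, we have $\sigma_0<a_0<a(\pi/L)$. For $j\ge1$, we have $a_j=a(k_j)$ with*
$$\frac{j\pi}L+\frac1{CL^2}\le k_j<\frac{(j+1)\pi}L.\tag{8}$$

**Proof.** The function $y(x)=\sinh(Rx)/R$ satisfies $y''=R^2y$ and $y(0)=0$. Multiplying by $\bar y$ and integrating gives
$$\operatorname{Im}(D\bar S)=\operatorname{Im}s\,\big(2(\operatorname{Re}s+\omega_0)\|y\|^2+\theta|S|^2\big).\tag{9}$$
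Thus the zeros in $\operatorname{Re}s>-\omega_0$ are real.

The functions $D$ and $S$ have no common zero. By (9), the function $D/S=R\coth RL+\theta s+b$ has derivative at least $\theta$ on $(-\omega_0,\infty)$, away from its poles $-a(j\pi/L)$, $j\ge1$. It therefore has one simple zero between consecutive poles, and one to the right of all poles. It is positive at $-\sigma_0$, because $R\coth RL>R$ there.

For $j\ge1$, the equation $D=0$ gives $k_j|\cos k_jL|=|b-\theta a_j|\,|\sin k_jL|$. Hence $|\sin k_jL|\ge1/(CL)$, which proves (8). ∎

Put $\bar a_j=\max\{a_j,\sigma\}$, and define $k_0\in[0,\pi/L)$ by $a(k_0)=\bar a_0$. Let $J$ exchange the two components of a vector. With $\chi$ evaluated at $s=-a_j$, define
$$\psi_j(x)=e^{(b-Fa_j)(L-x)}J\chi(x),\qquad z_j[w]=\int_0^L\psi_j\cdot\Lambda w\,dx.$$
Our test disturbance is $w^\star=\sqrt2\,(1,1)^T\mathbf 1_{[0,1/4]}$, which has norm one.

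**Lemma 2.** *Along solutions, $\frac d{dt}z_j[w]=-a_jz_j[w]+U$. Moreover,*
$$|\psi_j(x)|\le CL\,e^{(b-F\bar a_j)(L-x)}.\tag{10}$$
*Finally, $(-1)^jz_j[w^\star]>0$ for all $j$, and*
$$|z_j[w^\star]|\ge (CL)^{-1}e^{(b-Fa_j)L}\qquad(j\ge1).\tag{11}$$

**Proof.** The function $\psi=\psi_j$ satisfies $\psi'=(JAJ-\kappa I)\psi$. Together with (1), (2), this gives
$$\partial_t(\psi\cdot\Lambda w)+\partial_x\big(\psi\cdot(u,-v)\big)=-a_j\,\psi\cdot\Lambda w.$$
Since $D(-a_j)=0$, we have $\chi=\varphi/\varphi_1(L)$. So the two components of $\psi(0)$ agree, while $\psi(L)=(r,1)^T$. Integrating in $x$ and using (3) proves the first claim.

If $a_j\ge\sigma$, then $\operatorname{Re}R=0$, and (10) follows from (7). If $a_0<\sigma$, then $R\ge\sigma-a_0$ and $\varphi_1(L)\ge e^{RL}/2$. Thus $|\chi(x)|\le CLe^{-R(L-x)}$, and (10) follows again.

The equation $D=0$ also gives $\varphi_1(L)=(1+\theta)a_jS(-a_j)$. By Lemma 1, this number has sign $(-1)^j$, and its modulus is at most $CL$ for $j\ge1$.

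It remains to check that both components of $\varphi$ exceed $1/2$ on $[0,1/4]$. For real $R$, this holds because $b\mp s>0$. For imaginary $R$, they are at least $\cos(1/4)-1/4$, because $|R|<1$ and $b\mp s>-1$. ∎

### 2.2 Reduction to a moment problem

**Lemma 3.** *Suppose that $e^{\omega't}U\in L^2(0,\infty)$ and*
$$\int_0^\infty e^{a_jt}U(t)\,dt=-z_j[w^0],\qquad 0\le j<n.\tag{12}$$
*Then, for all $t\ge0$,*
$$e^{\omega't}\|w(t)\|\le L^C\big(e^{(b-F\sigma)L}\|w^0\|+\|e^{\omega'\cdot}U\|_{L^2}\big).$$

**Proof.** By (9), $|S|\le|D|/(\theta|\operatorname{Im}s|)$ for $\operatorname{Re}s\ge-\omega'$. Since $e^{RL}=D+(R-\theta s-b)S$,
$$|e^{RL}|\le C\Big(1+\frac{1+|s|}{|\operatorname{Im}s|}\Big)|D|.\tag{13}$$
If $|s+\omega'|\le\varepsilon/L$, then $RL=\pm in\pi+O(\varepsilon)$. For a small fixed $\varepsilon$, this gives $|D|\ge1/2$ and $|e^{RL}|\le2$. Consequently,
$$|e^{RL}|\le CL|D|\qquad\text{on }\operatorname{Re}s=-\omega'.\tag{14}$$

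Consider $W'=(\kappa I+A)W+(f_1,-f_2)^T$ with $W_1(0)=W_2(0)$ and $W_2(L)=rW_1(L)+\hat U$. Variation of constants gives
$$\begin{aligned}(1-r)D\,W(x)={}&e^{\kappa(x-L)}\varphi(x)\hat U+\chi(x)\int_0^xe^{\kappa(x-\xi)}J\varphi\cdot f\,d\xi\\&+\varphi(x)\int_x^Le^{\kappa(x-\xi)}J\chi\cdot f\,d\xi.\end{aligned}\tag{15}$$
The Laplace transform $\hat w$ corresponds to $f=\Lambda w^0$. At $s=-a_j$, the right side is then $e^{\kappa(x-L)}\varphi(x)\big(\hat U(-a_j)+z_j[w^0]\big)$, which vanishes by (12). Hence $\hat w$ extends holomorphically to $\operatorname{Re}s>-\omega'$.

We return to the time domain by a standard cutoff argument; compare [17]. Let $w^{\rm f}$ be the free solution from $w^0$, and put $\tilde w=w-(1-t)_+w^{\rm f}$. Its transform $W$ differs from $\hat w$ by an entire function. It satisfies (15) with $f$ the transform of $\mathbf 1_{[0,1]}(t)\Lambda w^{\rm f}$.

On $\operatorname{Re}s=-\omega'$ we have $0<\operatorname{Re}\kappa\le b-F\sigma$. So (7) and (14) give
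$$\|W(s)\|\le L^C\big(|\hat U(s)|+e^{(b-F\sigma)L}\|f(s)\|\big).$$
By (13), a bound of this form, with a constant depending on $L$, holds on each strip $-\omega'<\operatorname{Re}s\le s_1$ outside small discs around the $-a_j$. For large $\operatorname{Re}s$, the vertical $L^2$ norms of $W$ are bounded by (4). Thus $W$ belongs to the Hardy space $H^2$ of $\operatorname{Re}s>-\omega'$.

The Paley–Wiener and Plancherel theorems now give the claimed bound for the norm of $e^{\omega't}w$ in $L^2(0,\infty;L^2)$. Averaging (4) over $t'\in[t-1,t]$ gives the pointwise bound for $t\ge1$. For $t\le1$, use (4) with $t'=0$. ∎

The cost of solving (12) will be expressed through
$$\nu_j=\omega'-a_j,\qquad \Pi_j=\exp\sum_{i\ne j}g_h(\nu_i,\nu_j).\tag{16}$$

**Lemma 4.** *Let $h\ge0$. For every $j$,*
$$e^{(b-F\bar a_j)L}\,\Pi_j\le L^Ce^{\Gamma L}.$$
*For every $k\in[0,k_\omega]$, there is $j\ge1$ such that $|a_j-a(k)|\le C/L$ and*
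$$e^{(b-Fa_j)L}\,\Pi_j\ge L^{-C}e^{\Phi(k)L}.$$

**Proof.** For $k,k'\in[0,K]$, put $G(K,k,k')=g_h(a(K)-a(k),a(K)-a(k'))$. As $K$ stays in a compact subset of $(0,c)$, we have $a'(k)\le Ck$ and
$$|a(k)-a(k')|\ge\frac{|k-k'|(k+k')}{2c},\qquad 2a(K)-a(k)-a(k')\ge\frac{|k-k'|}C.$$
It follows that
$$0\le G\le C+2\big|\ln|k-k'|\big|,\qquad |\nabla G|\le\frac C{|k-k'|}.\tag{17}$$

Compare $G(K,k_j,k_i)$ with the mean of $G(K,k_j,\cdot)$ over $[i\pi/L,(i+1)\pi/L]$. If $|i-j|\ge2$, they differ by at most $C/|i-j|$. The terms with $|i-j|=1$ and the means with $|i-j|\le1$ are $O(\ln L)$, by (8) and (17). Therefore
$$\sum_{i\ne j}G(K,k_j,k_i)=\frac L\pi\int_0^KG(K,k_j,k')\,dk'+O(\ln L).$$

The left side is $\ln\Pi_j$ with $a_0$ replaced by $\bar a_0$. This replacement can only increase the sum, because $g_h(\nu,\nu')$ decreases in $\nu>\nu'$. For $j\ge1$ it changes a single term, by $O(\ln L)$.

Finally, moving $(K,k)$ by at most $\varepsilon$ changes $\int_0^KG(K,k,k')\,dk'$ by $O(\varepsilon\ln(1/\varepsilon))$. To see this, use the gradient bound on the common domain where $|k'-k|\ge2\varepsilon$. Use the logarithmic bound on the remaining set, which has measure $O(\varepsilon)$.

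Every $k_j$ is within $C/L$ of $[0,k_\omega]$. Every point of that interval is within $C/L$ of some $k_j$ with $j\ge1$. Taking $\varepsilon=C/L$ proves both claims. ∎

## 3 Lower bound under arbitrary triggering

### 3.1 Exponential sums with separated event times

In this subsection, $n\ge2$ and $0<\nu_1<\dots<\nu_n$ are arbitrary, and $\Pi_j$ is formed from them as in (16). The *moments* of a finite signed measure $\mathfrak m$ are $m_j=\int e^{-\nu_jt}\,d\mathfrak m(t)$.

We use two classical facts. First, a nonzero real exponential sum with $p$ terms has at most $p-1$ real zeros. Second, for strictly increasing $\mu,t\in\mathbb R^p$, the determinant $\det[e^{-\mu_it_l}]$ has sign $(-1)^{p(p-1)/2}$. We denote its modulus by $V(\mu;t)$.

**Lemma 5.** *Let $\mathfrak m$ be carried by a closed set $\mathcal T\subset[0,\infty)$. Some measure with at most $n$ atoms in $\mathcal T$ has the same moments and no larger total variation.*

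**Proof.** Assume $m\ne0$. The convex hull $\mathcal C$ of $0$ and the vectors $\pm(e^{-\nu_jt})_j$, $t\in\mathcal T$, is compact and contains $m/\|\mathfrak m\|$. Let $\lambda\le\|\mathfrak m\|$ be the least positive number with $m/\lambda\in\mathcal C$. Then $m/\lambda$ lies in a supporting hyperplane of $\mathcal C$. Carathéodory's theorem in that hyperplane writes it as a convex combination of at most $n$ generators. ∎

The next statement is the real-exponent form of [16, Proposition 1.11]. We include a proof.

**Lemma 6.** *Let $\mu\ge\mu'$ and $t\ge t'$ coordinatewise, all four vectors being strictly increasing. Then*
$$\frac{V(\mu;t)}{V(\mu';t)}\le\frac{V(\mu;t')}{V(\mu';t')}.$$

**Proof.** Raising the coordinates one at a time, starting from the last, preserves their order. We may therefore assume that each pair differs in one coordinate.

Form the matrix of size $p+1$ with rows indexed by $\mu\cup\mu'$ and columns by $t\cup t'$. By the Desnanot–Jacobi identity,
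$$V(\mu;t)V(\mu';t')-V(\mu;t')V(\mu';t)$$
is its determinant times a minor of size $p-1$. These two factors have opposite signs. ∎

**Proposition 1.** *Let $h\ge0$. Let $\mathfrak m$ be carried by a closed subset of $[0,\infty)$ whose distinct points are at least $h$ apart. If the moments of $\mathfrak m$ strictly alternate in sign, then*
$$|m_j|\,\Pi_j\le n^2e^{h\nu_n}\|\mathfrak m\|,\qquad 1\le j\le n.$$

**Proof.** By Lemma 5, we may take $\mathfrak m=\sum_lp_l\delta_{t_l}$ with at most $n$ atoms. There are exactly $n$, say $t_1<\dots<t_n$, because $\sum_lp_le^{-\nu t_l}$ has $n-1$ zeros. These atoms are separated, so the case $h=0$ follows from the case $h>0$ by letting $h\downarrow0$. Assume $h>0$.

Let $E(t)=[e^{-\nu_it_l}]_{i,l}$. Its inverse has checkerboard signs, and $p=E(t)^{-1}m$. Since $m$ alternates, no cancellation occurs, and
$$\|\mathfrak m\|\ge|m_j|\sum_l|E(t)^{-1}_{lj}|.\tag{18}$$

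We next move the atoms to the grid. The times $t_l'=h\lfloor t_l/h\rfloor$ are distinct, and we claim that
$$|E(t')^{-1}_{lj}|\le n^2e^{h\nu_n}|E(t)^{-1}_{lj}|.\tag{19}$$

Write $|\mu|$ for the sum of the coordinates of $\mu$. Let $\hat\nu$ be $\nu$ without $\nu_j$, and let $\hat t$ be $t$ without $t_l$. Factor $e^{-\nu_it_l}$ out of row $i$ of $E(t)$, subtract consecutive rows, and write each difference as an integral. Together with Cramer's rule, this standard recursion gives
$$\frac1{|E(t)^{-1}_{lj}|}=\frac{V(\nu;t)}{V(\hat\nu;\hat t)}=\prod_{i\ne l}|t_i-t_l|\int e^{-t_l(|\nu|-|\mu|)}\,\frac{V(\mu;\hat t)}{V(\hat\nu;\hat t)}\,d\mu.\tag{20}$$
The integral is over $\nu_i<\mu_i<\nu_{i+1}$, $1\le i<n$. We compare the three factors in (20) with their values at $t'$.

For the product, we have
$$|t_i-t_l|\le|t_i'-t_l'|+h\le\Big(1+\frac1{|i-l|}\Big)|t_i'-t_l'|.$$
The resulting loss is $l(n-l+1)\le n^2$.

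The exponential is no larger at $t_l$ than at $t_l'$, because $|\nu|>|\mu|$.

For the last factor, let $\mu'$ be the coordinatewise minimum of $\mu$ and $\hat\nu$. It is strictly increasing, and $|\hat\nu|-|\mu'|\le\nu_n-\nu_1$. Since $\hat t'\le\hat t\le\hat t'+h\mathbf 1$, Lemma 6 gives
$$\frac{V(\mu;\hat t)}{V(\mu';\hat t)}\le\frac{V(\mu;\hat t')}{V(\mu';\hat t')},\qquad \frac{V(\hat\nu;\hat t)}{V(\mu';\hat t)}\ge e^{-h(|\hat\nu|-|\mu'|)}\frac{V(\hat\nu;\hat t')}{V(\mu';\hat t')}.$$
Dividing these inequalities shows that the last factor loses at most $e^{h\nu_n}$. This proves (19).

On the grid, Schwarz's lemma applies. Put
$$\zeta_i=e^{-h\nu_i},\qquad B_j(\zeta)=\prod_{i\ne j}\frac{\zeta-\zeta_i}{1-\zeta_i\zeta},\qquad\text{so that}\quad |B_j(\zeta_j)|=\frac1{\Pi_j}.\tag{21}$$
The polynomial $P(\zeta)=\sum_lE(t')^{-1}_{lj}\zeta^{t_l'/h}$ satisfies $P(\zeta_i)=\delta_{ij}$. The maximum principle for $P/B_j$ on the unit disc gives
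$$\Pi_j\le\max_{|\zeta|=1}|P(\zeta)|\le\sum_l|E(t')^{-1}_{lj}|.$$
Combining this with (18) and (19) completes the proof. ∎

### 3.2 Overshoot of the closed-loop system

**Theorem 1.** *Under Assumption 1, fix $\omega\in(\sigma,\omega_0)$ and $h\ge0$, and let $L$ be large. Let $U$ have dwell-time $h$, and suppose that the solution from $w^\star$ satisfies $\|w(t)\|\le Me^{-\omega t}$ for all $t\ge0$. Then*
$$M\ge L^{-C}e^{\Gamma(\omega,h)L}.$$
*If also $U=0$ on $[0,t_*)$ for some $t_*\le L$, then*
$$M\ge L^{-C}\max_{0\le k\le k_\omega}\exp\big(\Phi(k)L+(\omega-a(k))t_*\big).\tag{22}$$
*If $h>0$, then $U$ has at least $\lfloor k_\omega L/\pi\rfloor$ events.*

**Proof.** Take $n=\lfloor k_\omega L/\pi\rfloor-1$, so that $\omega-\omega'\ge1/(CL)$. Since $e^{a_jt}z_j[w(t)]\to0$, Lemma 2 gives (12) for $w^0=w^\star$, as an improper integral.

We first bound the input. For $\eta(x)=(x-L+1)_+(r,1)^T$, integration by parts gives
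$$\Big|\frac d{dt}\int_0^L\eta\cdot\Lambda w\,dx-U\Big|\le C\|w\|.$$
Hence $|\int_t^{t+T}U|\le CMe^{-\omega t}$ for all $t,T\ge0$.

Suppose that $h>0$. Windows of length $h$ inside the holding intervals give $|U(t)|\le CMe^{-\omega t}$. Thus $|d_l|\le CMe^{-\omega t_l}$ and $\sum_ld_l=0$. Integrating (12) by parts yields
$$\sum_ld_le^{a_jt_l}=a_jz_j[w^\star].\tag{23}$$
The measure $\mathfrak m=\sum_ld_le^{\omega't_l}\delta_{t_l}$ therefore has moments $a_jz_j[w^\star]$ at the $\nu_j$, and $\|\mathfrak m\|\le CLM$.

If $h=0$, extend $U$ by zero and take $d\mathfrak m=-e^{\omega't}\big(\int_{t-1}^tU\big)dt$. Again $\|\mathfrak m\|\le CLM$. The moments are now $a_j^{-1}(e^{a_j}-1)z_j[w^\star]$.

In both cases the moments alternate, by Lemma 2. Translating $\mathfrak m$ to the left by $t_*$ multiplies them by $e^{\nu_jt_*}$. Proposition 1, with the indices reversed, and (11) give
$$M\ge L^{-C}e^{(b-Fa_j)L+\nu_jt_*}\,\Pi_j\qquad(j\ge1).$$
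Lemma 4 turns this into (22). The choice $t_*=0$ gives the first claim.

Finally, for $h>0$ and finitely many events, the sum $\sum_ld_le^{yt_l}$ vanishes at $y=0$. By (23), it also vanishes between consecutive $a_j$. It thus has $n$ zeros, and hence at least $n+1$ terms. ∎

**Remark 1.** The theorem concerns a single trajectory. It therefore also applies to estimates such as those of [1], whose constants involve the initial observer state and an offset in the triggering variable.

## 4 Optimal control with events on a periodic grid

In this section, $h>0$ and $n=\lceil k_\omega L/\pi\rceil$, so that $\omega'\ge\omega$. We use inputs $U=\sum_{i\ge0}d_i\mathbf 1_{[ih,\infty)}$ and the norm $\|U\|_*=\sum_i|d_i|e^{\omega'ih}$. We say that $U$ *cancels* $z\in\mathbb R^n$ if $\|U\|_*<\infty$ and
$$\sum_id_i=0,\qquad \sum_id_ie^{a_jih}=a_jz_j\quad(0\le j<n).\tag{24}$$

In that case $U=-\sum_id_i\mathbf 1_{[0,ih)}$, so $\|e^{\omega'\cdot}U\|_{L^2}\le C\|U\|_*$. If $U$ cancels $z[w^0]$, then (12) holds, and Lemma 3 gives
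$$e^{\omega t}\|w(t)\|\le L^C\big(e^{\Gamma L}\|w^0\|+\|U\|_*\big).\tag{25}$$

### 4.1 Design of the input

**Lemma 7.** *For every $z\in\mathbb R^n$ and every integer $p\ge0$, some input vanishing on $[0,ph)$ cancels $z$ and satisfies*
$$\|U\|_*\le L^C\max_j|z_j|\,\Pi_j\,e^{\nu_jph}.$$

**Proof.** With (21) and $\zeta_*=e^{-h\omega'}$, define $d_i$ by
$$\sum_{i\ge0}d_ie^{\omega'ih}\zeta^i=\sum_ja_jz_j\Big(\frac\zeta{\zeta_j}\Big)^p\,\frac{\zeta-\zeta_*}{\zeta_j-\zeta_*}\,\frac{B_j(\zeta)}{B_j(\zeta_j)}.$$
Evaluating at $\zeta_*$ and at the $\zeta_j$ gives (24). Moreover, $a_j/(\zeta_j-\zeta_*)\le e^{h\omega'}/h$.

Hardy's inequality [18] states that $\sum_i|f_i|/(i+1)\le\pi\|f\|_{H^1}$ for $f=\sum_if_i\zeta^i$. Since $B_j$ has degree $n-1$, we have $\|B_j'\|_{H^1}=n-1$. The absolute sum of the Taylor coefficients of $B_j$ is therefore at most $1+\pi(n-1)$. Summing over $j$ proves the bound. ∎

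### 4.2 Overshoot under full-state feedback

**Theorem 2.** *Under Assumption 1, fix $\omega\in(\sigma,\omega_0)$ and $h>0$, and let $L$ be large. Overshoot at most $L^Ce^{\Gamma(\omega,h)L}$ is attained by each of the following:*

1. *a periodic feedback $U(t)=\mathcal Kw(ih)$, $t\in[ih,(i+1)h)$, where $\mathcal K$ is a bounded linear functional;*
2. *a controller that computes from $w^0$ at most $\lceil k_\omega L/\pi\rceil+1$ events, all at multiples of $h$.*

*Consequently, the infimum of the overshoot over all controllers with dwell-time $h$ is $\exp(\Gamma(\omega,h)L+O(\ln L))$.*

**Proof.** By (10), Lemma 4 and Lemma 7, some input cancels $z[w^0]$ and has $\|U\|_*\le L^Ce^{\Gamma L}\|w^0\|$.

Apply Lemma 5 to $\sum_id_ie^{\omega'ih}\delta_{ih}$, with the $n+1$ exponents $\nu_0,\dots,\nu_{n-1},\omega'$. This leaves at most $n+1$ events, preserves (24), and does not increase $\|U\|_*$. Now (25) proves the second statement.

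For the first, consider all inputs that are constant on the grid intervals and satisfy (12). Exactly one of them minimizes $\|e^{\omega'\cdot}U\|_{L^2}$, and it depends linearly on $z[w^0]$. Call its first value $\mathcal Kw^0$.

The shift of this minimizer by $h$ is the minimizer for $z[w(h)]$, since otherwise its tail could be improved. Hence it coincides with the feedback $\mathcal Kw(ih)$. Its weighted norm is at most that of the input above, so Lemma 3 gives the bound.

The last assertion follows from Theorem 1. ∎

### 4.3 Overshoot under output feedback

As in [1], the measurement is continuous in time and noise-free. Define
$$\omega_1=\tfrac12\big(b-F\sigma+(1+F)\sigma_0\big),\qquad \Gamma^{\rm col}=\max_{0\le k\le k_\omega}\big\{\Phi(k)+(1-F)(\omega-a(k))\big\}.$$
We have $\Gamma^{\rm col}>\Gamma$, because $\Phi$ is not maximal at $k_\omega$. Appendix A shows that $\omega_1>\sigma$ whenever the water level beyond the gate is nonnegative.

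**Theorem 3.** *Under Assumption 1, fix $\omega\in(\sigma,\omega_0)$ and $h>0$, and let $L$ be large.*

1. *Some controller that measures only $v(0,t)$, and has $O(L)$ events at multiples of $h$, has overshoot at most $L^C\exp\big((\Gamma+2(\omega-\omega_1)_+)L\big)$. For $\omega\le\omega_1$, it attains the optimal exponent $\Gamma$.*
2. *Every controller with dwell-time $h$ that measures only $u(L,t)$ has overshoot at least $L^{-C}e^{\Gamma^{\rm col}L}$.*

**Proof.** For the first statement, the controller subtracts the known response to its own input. It thereby obtains the output of the free solution from $w^0$.

Let $\mathcal N_i$ be the closed subspace of initial states whose free output vanishes on $[0,ih]$. Let $P_i$ be the orthogonal projection onto $\mathcal N_i^\perp$. Then $P_0=0$, and $P_iw^0$ is known at time $ih$. With $i_*=\lceil2L/h\rceil$, write
$$w^0=\sum_{i=1}^{i_*}e_i+e_*,\qquad e_i=(P_i-P_{i-1})w^0\in\mathcal N_{i-1},\qquad e_*\in\mathcal N_{i_*}.$$

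Suppose that a free output vanishes on $[0,2x_1]$, where $x_1\le L$. By (3), both components then vanish at $x=0$. The energy estimate with $x$ as the evolution variable shows that the solution vanishes on the triangle
$$(1-F)x\le t\le2x_1-(1+F)x.$$
In particular, it vanishes on $[0,x_1]$ at time $(1-F)x_1$.

Taking $x_1=L$ and using Lemma 2 gives $z[e_*]=0$. For $e_i$, take $x_1=(i-1)h/2<L$ and evaluate $z_j$ at time $(1-F)x_1$. By Lemma 2 and (5),
$$|z_j[e_i]|\le L^C\|w^0\|\exp\big((1-F)a_jx_1+(b-F\bar a_j)(L-x_1)\big).$$
Multiply this by $e^{\nu_jih}\le Ce^{2(\omega'-a_j)x_1}$. Since $a_j\ge\sigma_0$, the coefficient of $x_1$ in the exponent is
$$2\omega'-b+F\bar a_j-(1+F)a_j\le2(\omega'-\omega_1).$$
By Lemmas 4 and 7, some input $U_i$ starting at time $ih$ therefore cancels $z[e_i]$ and satisfies
$$\|U_i\|_*\le L^Ce^{(\Gamma+2(\omega-\omega_1)_+)L}\|w^0\|.$$

The input $\sum_iU_i$ is causal and cancels $z[w^0]$. At time $i_*h$, all its remaining jumps are known, and Lemma 5 replaces them by at most $n+1$. There are then $O(L)$ events in total, and (25) gives the overshoot bound.

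For the second statement, we may assume that the overshoot is finite. The controller then applies $U=0$ when $w^0=0$. The free solution from $w^\star$ does not reach the gate before $t_*=(1-F)(L-1/4)$. By causality, the controller applies $U=0$ on $[0,t_*)$ for this initial state as well. The claim follows from (22). ∎

## 5 Consequences for gate control of shallow water flow

### 5.1 The certified sampling period and the price of a longer one

In [1], the PETC period may not exceed the guaranteed dwell-time $\tau$. That design assumes $r\ne0$. Its reflection product is $\rho q=re^{-2\omega_0L}$, so the supremum of the decay rates it certifies tends to $\omega_0$.

**Proposition 2.** *For the canal with $r\neq0$, every admissible tuning of [1] has $\tau=O(L^{-4})$, uniformly in the tuning.*

**Proof.** We use the symbols $\theta_m,\kappa_0,\epsilon_0,\mu,N^\alpha,N^\beta$ of [1], with time measured in our units. The defining formulas there give
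$$\tau\le\frac{\kappa_0}{\epsilon_0\theta_m},\qquad \theta_m\ge\frac{2\kappa_0\lambda_2}\mu e^{\mu\ell/\lambda_2}\ge2\kappa_0\ell.$$
It therefore suffices to bound $\epsilon_0$ below by a constant times $L^3$.

Define $N(t)=\lambda_2N^\beta(\ell-\lambda_2t)$ for $t\le\ell/\lambda_2$, and $N(t)=q\lambda_1N^\alpha(\lambda_1(t-\ell/\lambda_2))$ on the rest of $[0,2L]$. The kernel boundary conditions make $N$ continuous. By its definition, $\epsilon_0$ is at least a fixed multiple of $\|N'\|_{L^2}^2$.

Apply the backstepping transformation to the solution $e^{st+\kappa x}\varphi(x)$ and evaluate the boundary condition at the gate. This gives
$$1-\rho qe^{-2sL}+\hat N(s)=\frac2{1+\theta}e^{-(s+\omega_0)L}D(s),$$
where the constant factor is fixed by letting $s\to+\infty$. Hence $\hat N(yL)\to e^{-c^2/(2y)}-1$ as $L\to\infty$, for each $y>0$.

Integration by parts and the Cauchy–Schwarz inequality give, for $s>0$,
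$$\Big|\frac{s\hat N(s)}{1-e^{-2sL}}-N(0)\Big|\le\frac{\|N'\|_{L^2}}{\sqrt{2s}}.$$
The values of the fraction on the left at $s=L$ and $s=2L$ differ by $\big((1-e^{-c^2/4})^2+o(1)\big)L$. Thus $\|N'\|_{L^2}\ge L^{3/2}/C$. ∎

The optimal exponent depends much more mildly on the period.

**Proposition 3.** *Let $\mathcal H=\frac1\pi\int_0^{k_\omega}(\omega-a(k))\,dk$. For $h>0$, we have $\Gamma(\omega,h)\ge h\mathcal H$ and*
$$0<\Gamma(\omega,h)-\Gamma(\omega,0)\le h\mathcal H\,\min\{1,\ h(\omega-\sigma)/6\}.$$

**Proof.** The derivative of $\ln(\sinh y/y)$ lies in $(0,\min\{1,y/3\}]$. For distinct positive $\nu,\nu'$, this gives
$$0<g_h-g_0\le\min\{h\nu',\ h^2\nu\nu'/6\}.$$
Also $g_h\ge h\min\{\nu,\nu'\}$, because $\coth y\ge1$. Insert these bounds in (6). Use $k=0$ for the first claim, and a maximizer $k<k_\omega$ for the strict inequality. ∎

### 5.2 Numerical values

The hydraulic data in [1] are $H_{eq}=2$ m, $V_{eq}=1$ m/s, $C_f=0.2$ and $H_\ell=0.1$ m. Our units are then $10$ s and about $42$ m, and
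$$F\approx0.226,\quad \sigma_0\approx0.0528,\quad \sigma\approx0.0575,\quad \omega_1\approx0.195,\quad \omega_0\approx1.025.$$

Take $\omega=0.19$, more than three times the limiting open-loop rate. The upstream sensor then attains the optimal exponent. We find $k_\omega\approx0.489$, $\mathcal H\approx0.0139$ and $\Gamma(\omega,0)>0.32$.

By Proposition 3, a dwell-time of $30$ s raises the exponent by less than one percent over continuous actuation. With full-state information, about one gate movement per $270$ m of canal is necessary and sufficient. These are statements about long reaches, and the $10$ m pool simulated in [1] is outside that regime.

## 6 Concluding remarks

For long linearized canals and rates in $(\sigma,\omega_0)$, we have found the optimal overshoot under a dwell-time constraint, up to a power of the length. Triggering can reduce the number of gate movements to $k_\omega L/\pi+O(1)$, but it cannot improve the exponent of periodic sampling. For $\omega\le\omega_1$, the anti-collocated sensor of [1] attains the full-state exponent and is exponentially better than a collocated one.

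For $\omega>\omega_1$, we have only located the upstream-sensor exponent between $\Gamma$ and $\Gamma+2(\omega-\omega_1)$. The constructions use an exact model, and we make no claim about measurement noise or the nonlinear equations.

## Appendix A. Saint-Venant model parameters

Let $F=V_{eq}/\sqrt{gH_{eq}}$ and $\xi_{1,2}=\tilde V\pm\sqrt{g/H_{eq}}\,\tilde H$. On $0<X<\ell$, the linearization in [1] is
$$\partial_t\xi_1+\lambda_1\partial_X\xi_1=\partial_t\xi_2-\lambda_2\partial_X\xi_2=-\gamma_1\xi_1-\gamma_2\xi_2,$$
where $\lambda_{1,2}=\sqrt{gH_{eq}}\,(1\pm F)$ and $\gamma_{1,2}=(C_fV_{eq}/H_{eq})(1\mp F/2)$. The boundary conditions are $\xi_1(0)=-(\lambda_2/\lambda_1)\xi_2(0)$ and $\xi_2(\ell)=\tilde\rho\,\xi_1(\ell)+\tilde U$, with
$$\tilde\rho=\frac{Q_0-2\lambda_1(H_{eq}-H_\ell)}{Q_0+2\lambda_2(H_{eq}-H_\ell)},\qquad Q_0=H_{eq}V_{eq},\qquad H_\ell<H_{eq}.$$

Measure time in units of $H_{eq}/(C_fV_{eq})$ and length in units of $(1-F^2)H_{eq}/(C_fF)$. Put $u=(1+F)\xi_1$, $v=-(1-F)\xi_2$ and $U=-(1-F)\tilde U$. This gives (1)–(3) with
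$$L=\frac{C_fF\ell}{(1-F^2)H_{eq}},\qquad r=-\frac{\lambda_2}{\lambda_1}\tilde\rho,\qquad \theta=F+\frac{2(1-F^2)}F\Big(1-\frac{H_\ell}{H_{eq}}\Big).$$
Since $-\lambda_1/\lambda_2<\tilde\rho<1$, we have $|r|<1$.

We finally check that $\omega_1>\sigma$ when $H_\ell\ge0$. If $\sigma_0=\sigma$, then $\omega_1=(b+\sigma)/2>\sigma$. Otherwise $\sigma_0\ge b/\theta\ge bF/(2-F^2)$. Since $\sigma=b^2/(\omega_0+c)$, it then suffices that $\omega_0+c>b(2-F^2)$, or equivalently
$$\sqrt{\frac{(1+F)(1-F^2/4)}{1-F}}>\frac32F^2+2F-1.$$
The left side is at least $1+F$, which settles $F\le4/5$. For $F\ge4/5$, it exceeds $5/2$, while the right side is smaller than $5/2$.
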